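# Learning To Cooperate in Large Groups: A Satisficing Route to the Core of Games with Positive Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Stimpson and Goodrich (2003) asked for a learning algorithm that sees only its own rewards, is Pareto efficient in self-play, and cannot be exploited. We give one for every game with positive externalities, in which each of $N$ agents chooses a contribution in $\{0,\dots,M\}$ and a larger contribution never hurts anyone else. The learners need bounded rewards and a common starting time. Whatever the remaining agents do, no group of learners has a pure joint action guaranteeing each member more than $8\sqrt{MT}$ above its actual total reward after $T$ rounds. This bound, for exactly observed rewards in $[0,1]$, does not depend on $N$. With noisy rewards and a known bound on $N$, it becomes $O((M\log(NMT/\delta))^{1/3}T^{2/3})$ with probability $1-\delta$. In self-play, the fraction of rounds spent in the core tends to one. When adversarial agents may be present, the first rate is optimal up to a constant and the second up to the logarithm. Finally, the worst-case time is exponential in $N$ if contributions are only partially ordered, or if the goal is the Nash bargaining solution.

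## 1. Introduction

Agents who share a resource can often all gain by restraint that none would adopt alone. For such problems, Stimpson and Goodrich (2003) proposed two criteria in place of convergence to Nash equilibrium: (I) Pareto efficiency in self-play, and (II) resistance to exploitation. They studied a satisficing algorithm in a linear, symmetric social dilemma and proved a form of (II) against agents who always defect. Their simulations supported (I) for small groups, but performance had deteriorated badly by ten agents.

Is this deterioration inherent in learning from one's own rewards? There are $(M+1)^N$ joint actions, and in general games every uncoupled procedure needs exponential time to find one that is efficient and individually rational (Babichenko, 2014).

In this paper, we show that one feature of social dilemmas removes the obstacle: contributing more does not hurt others. We require no symmetry, linearity, concavity or sparsity. Our agents start together from full contribution, step down when dissatisfied, and periodically return to the top.

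We measure performance by a *coalition regret*, which compares actual rewards with what any group of learners could guarantee by a pure joint action. It contains (II) and the weak form of (I) as special cases. Allowing for adversarial outsiders, its minimax value is of order $\sqrt{MT}$ with exact rewards. With noisy rewards it is of order $M^{1/3}T^{2/3}$, up to a logarithmic factor. Group size does not enter the first rate, and it enters the second only through the logarithm.

## 2. Related Literature

Satisficing with adaptive aspirations was analyzed for two-agent, two-action games by Karandikar et al. (1998), and for many-agent coordination games by Chasparis et al. (2013). Arieli and Babichenko (2012) obtain approximate efficiency in generic two-agent games. Marden et al. (2014) give a payoff-based rule that selects welfare maximizers in interdependent games. These are asymptotic results about self-play.

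A second line of work combines good self-play with safety (Powers & Shoham, 2005; Crandall & Goodrich, 2011; Tossou et al., 2020). The last of these obtains a $T^{2/3}$ rate for egalitarian bargaining between two agents who observe each other. We know of no earlier finite-time guarantee for both criteria that covers all games with positive externalities, uses only own rewards, and is polynomial in $N$.

The static theory is well developed. Champsaur (1975) constructs core allocations in public good economies. Heitzig (2025) implements the core through binding conditional commitments. Bodwin (2017) tests core membership in concave economies by centralized convex programming.

We borrow one observation from this theory: a suitable descent from high contributions cannot cross an agreement acceptable to all its parties. It is a relative of iteration to a greatest fixed point (Tarski, 1955), and a continuous version is Lemma 11 of Bodwin (2017). Our treatment of noise uses the cumulative sum test of Page (1954). The new elements are a learning rule that never waits for the descent to finish, the resulting bounds for arbitrarily large groups, and the lower bounds.

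## 3. A Class of Social Dilemmas

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\{0,\dots,M\}$, where $M\ge1$, and has mean reward $R_i(\mathbf u)\in[0,1]$. The game has *positive externalities* if $R_i$ is nondecreasing in $u_j$ for every $j\ne i$. The dependence of $R_i$ on $u_i$ is unrestricted.

Examples include the prisoner's dilemma, stag hunt, chicken, and threshold and network public goods games. After rescaling, so does the multi-agent social dilemma (MASD) of Stimpson and Goodrich,
$$R_i(\mathbf u)=\frac{\frac1N\sum_j u_j-ku_i}{M(1-k)},\qquad \frac1N<k<1. \tag{1}$$

In round $t$, agent $i$ receives $r_i(t)\in[0,1]$. Its conditional mean, given the past and $\mathbf u(t)$, is $R_i(\mathbf u(t))$. Rewards are *exact* if $r_i(t)=R_i(\mathbf u(t))$, and we call the general case *noisy*. Write $W_i(T)=\sum_{t\le T}r_i(t)$.

Some agents are *learners*, who see only their own actions and rewards. The rest are *outsiders*, who may know the game, see the whole past, and collude. A learner does not know who else is a learner. *Self-play* means that there are no outsiders.

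A *pact* is a nonempty set $S$ of learners together with actions $\mathbf w=(w_i)_{i\in S}$. It guarantees member $i$ the reward
$$v_i(S,\mathbf w)=\min_{\mathbf u_{-S}}R_i(\mathbf w,\mathbf u_{-S}).$$
The pact *blocks* a vector $\mathbf x$ if $v_i(S,\mathbf w)>x_i$ for all $i\in S$. In self-play, the joint actions with unblocked reward vectors form the *core*, the pure-action version of the $\alpha$-core of Aumann (1961). The *coalition regret* is
$$\mathrm{Reg}(T)=\max_{(S,\mathbf w)}\ \min_{i\in S}\ \big[Tv_i(S,\mathbf w)-W_i(T)\big]. \tag{2}$$

A bound $\mathrm{Reg}(T)\le\eta T$ has three immediate consequences.

1. **Efficiency.** In self-play, no joint action improves on every agent's average reward by more than $\eta$.
2. **Non-Exploitation.** Every learner averages at least its pure maximin value minus $\eta$. In the MASD, this value is the single play Nash equilibrium reward.
3. **Group Rationality.** No subgroup of learners can guarantee all its members a gain above $\eta$ by acting on its own.

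## 4. The Descending Satisficing Algorithm

### 4.1 Why Random Switching Stalls

In the algorithm of Stimpson and Goodrich, an agent whose reward falls below its aspiration $\alpha_i$ draws its next action uniformly. Otherwise it repeats its action. Aspirations follow $\alpha_i\leftarrow\lambda\alpha_i+(1-\lambda)R_i$. Tuning $\lambda$ cannot make this scale.

**Proposition 4.1** *Consider that algorithm in self-play in game (1) with $M=1$, equal initial aspirations, independent uniform initial actions, and any common $\lambda\in[0,1]$. For $\theta>0$, the probability that the population's mean reward exceeds $\frac12+\theta$ in one of the first $T$ rounds is at most $Te^{-2\theta^2N}$.*

**Proof.** The mean reward equals the fraction $x(t)$ of cooperators. In each round a defector earns exactly $k/(1-k)$ more than a cooperator, so no two aspirations ever differ by more than this amount. Hence, if some defector is dissatisfied, every cooperator is dissatisfied.

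Draw fair bits $\xi_i(t)$ in advance, and let agent $i$ play $\xi_i(t)$ whenever it randomizes in round $t$. If no defector is dissatisfied in round $t$, then $x(t+1)\le x(t)$. Otherwise, everyone who cooperates in round $t+1$ has $\xi_i(t+1)=1$. Thus $x(t)\le\max_{s\le t}\frac1N\sum_i\xi_i(s)$. Hoeffding's inequality and a union bound finish the proof. ∎

### 4.2 Replacing Random Switching by Descent

Divide time into epochs of lengths $L_1,L_2,\dots$, common to all learners. Put $t_0=0$, $t_n=L_1+\dots+L_n$, and
$$\varepsilon_n=L_n/t_n.$$
Each learner holds a *claim* $\beta_{i,n}$, with $\beta_{i,1}=1$, and aspires to slightly less than its claim. Figure 1 gives the algorithm, which uses a margin $\gamma_n$ and a tolerance $B_n$.

> **In epoch $n$, learner $i$ does the following.**
>
> 1. Set $u_i=M$, $D_i=0$ and $\alpha_{i,n}=\beta_{i,n}-\varepsilon_n-\gamma_n$.
> 2. In each round, play $u_i$ and update $D_i\leftarrow\max\{0,\ D_i+\alpha_{i,n}-r_i(t)\}$. If $D_i>B_n$, the counter *overflows* and is reset to $0$. On an overflow:
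>    - if $u_i>0$, lower $u_i$ by one;
>    - otherwise, mark the epoch as *failed*.
> 3. If the epoch failed, set $\beta_{i,n+1}=\beta_{i,n}-\varepsilon_n$. Otherwise keep the claim.

*Figure 1. The descending satisficing algorithm.*

We use two schedules.

- **Exact rewards:** $L_n=Mn$ and $\gamma_n=B_n=0$. The counter then overflows exactly when a reward misses the aspiration.
- **Noisy rewards:** fix $\delta\in(0,1)$ and let $\ell_n=\ln(3NMn/\delta)$. Take $L_n=\lceil Mn^2\ell_n\rceil$, $\gamma_n=1/n$ and $B_n=n\ell_n$. Any common upper bound on the number of agents may serve as $N$.

### 4.3 An Example

Take the MASD with $N=3$, $M=2$ and $k=5/9$, rescaled so that $16R_i=4-2u_i+3\sum_{j\ne i}u_j$. Let rewards be exact, and let agent 3 be an outsider who plays $0$. If the learners aspire to $7/16$ and $5/16$, their actions follow the path
$$(2,2)\to(1,2)\to(1,1)\to(0,1)\to(0,0).$$
Both then fail and lower their claims. In any epoch in which both aspirations are at most $6/16$, the learners stay at $(2,2)$, and nothing agent 3 does can dislodge them.

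## 5. Satisficing Among Arbitrary Agents

### 5.1 Intuition Behind the Argument

Suppose a pact would satisfy all of its members. Each starts the epoch at or above its pact action, and none can be the first to fall below it. So none of them fails, and claims stop falling before any pact can block them.

It remains to compare claims with earnings. A descent may take about $NM$ rounds to work through the population. However, an agent that does not fail pays for at most $M$ overflows, however long the others take. An agent that fails may lose the whole epoch, but conceding $\varepsilon_n$ on each of $t_n$ rounds cancels that loss. Neither count involves $N$.

### 5.2 Theorem

A *false alarm* occurs if, for some learner $i$ and some interval of rounds $[s,t]$ within an epoch $n$,
$$R_i(\mathbf u(\tau))\ge\alpha_{i,n}+\gamma_n\ \text{ for all }\tau\in[s,t],\qquad\text{and}\qquad\sum_{\tau=s}^t\big(\alpha_{i,n}-r_i(\tau)\big)>B_n .$$

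**Lemma 5.1** *With exact rewards there are no false alarms. Under the noisy schedule, the probability that one ever occurs is at most $\delta$.*

**Proof.** The first statement is immediate. For the second, fix $i$ and a round $s$ of epoch $n$. By Hoeffding's lemma,
$$Z_t=\exp\Big(8\gamma_n\sum_{\tau=s}^t\big[R_i(\mathbf u(\tau))-r_i(\tau)-\gamma_n\big]\Big)$$
is a nonnegative supermartingale with $Z_{s-1}=1$. A false alarm on $[s,t]$ forces $Z_t>e^{8\gamma_nB_n}=e^{8\ell_n}$. By the maximal inequality, this happens for some $t$ with probability at most $e^{-8\ell_n}$.

Put $A=3NM/\delta$. Since $L_n\le2Mn^2\ell_n$ and $\ell_n\le An$, the total probability is at most
$$\sum_nNL_n(An)^{-8}\le2NMA^{-7}\sum_nn^{-5}\le\delta.\qquad∎$$

**Lemma 5.2** *If there is no false alarm, then for every $n$ and every pact $(S,\mathbf w)$, some $i\in S$ has $\beta_{i,n}\ge v_i(S,\mathbf w)$.*

**Proof.** Fix the pact, write $v_i$ for its guarantees, and use induction on $n$. The statement holds for $n=1$ because $v_i\le1$. Suppose it holds for $n$.

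If some member has $\beta_{i,n}-\varepsilon_n\ge v_i$, that member has $\beta_{i,n+1}\ge v_i$. Otherwise $\alpha_{i,n}+\gamma_n<v_i$ for all $i\in S$. We show that no member then fails in epoch $n$, so that the members' claims are unchanged.

To fail, member $i$ must overflow at every action from $M$ down to $0$, including $w_i$. Consider the first round $t$ of the epoch in which some member $i$ overflows while playing $w_i$. Up to and including that round, every $j\in S$ plays at least $w_j$. By positive externalities, in each of these rounds in which $i$ plays $w_i$,
$$R_i(\mathbf u(\tau))\ge v_i>\alpha_{i,n}+\gamma_n.$$
The counter was zero when $i$ began playing $w_i$. Its value at the overflow is therefore the sum of $\alpha_{i,n}-r_i(\tau)$ over an interval $[s,t]$ of such rounds. This is a false alarm, a contradiction. ∎

**Lemma 5.3** *Let $C_m=(\varepsilon_m+\gamma_m)L_m+M(B_m+1)+B_m$. On every path of play, for every learner $i$ and $t_n\le T<t_{n+1}$,*
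$$T\beta_{i,n+1}-W_i(T)\le L_{n+1}+\sum_{m=1}^nC_m. \tag{3}$$

**Proof.** Let $\Psi_m=t_m\beta_{i,m+1}-W_i(t_m)$, so $\Psi_0=0$. Claims never exceed $1$ and rewards are nonnegative. If $i$ fails in epoch $m$, it follows that
$$\Psi_m-\Psi_{m-1}\le L_m\beta_{i,m}-t_m\varepsilon_m\le0 .$$
If $i$ does not fail, then
$$\Psi_m-\Psi_{m-1}=(\varepsilon_m+\gamma_m)L_m+\sum_{t\text{ in epoch }m}\big(\alpha_{i,m}-r_i(t)\big).$$
Cut this epoch after each of $i$'s overflows, of which there are at most $M$. The sum over a piece is at most the counter's value at the end of the piece, before any reset. That value is at most $B_m+1$ if the piece ends in an overflow, and at most $B_m$ otherwise. So $\Psi_m-\Psi_{m-1}\le C_m$ in both cases.

Finally, each of the $T-t_n$ remaining rounds adds at most $1$ to the left side of (3). ∎

**Theorem 5.1** *Consider any game with positive externalities, any nonempty set of learners following Figure 1, and any behavior of the outsiders.*

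*(a) With exact rewards and the exact schedule, $\mathrm{Reg}(T)\le8\sqrt{MT}$ for all $T$.*

*(b) With the noisy schedule, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le100\,\big(M\ln(3NMT/\delta)\big)^{1/3}\,T^{2/3}\quad\text{for all }T.$$

**Proof.** By Lemma 5.1 we may assume there is no false alarm. If $T<L_1$, both bounds follow from $\mathrm{Reg}(T)\le T$. So let $t_n\le T<t_{n+1}$ with $n\ge1$. By Lemma 5.2, each pact has a member with $v_i\le\beta_{i,n+1}$. Hence the right side of (3) bounds $\mathrm{Reg}(T)$.

(a) Here $t_m=Mm(m+1)/2$ and $\varepsilon_m=2/(m+1)$, so $C_m\le3M$. Since $T\ge Mn^2/2$,
$$\mathrm{Reg}(T)\le M(n+1)+3Mn\le5Mn\le5\sqrt{2MT}\le8\sqrt{MT}.$$

(b) The sequence $\ell_m$ is increasing and exceeds $1$, while $\ell_m/m$ is decreasing. Therefore
$$t_m\ge M\sum_{j\le m}j^2\,\frac{j\ell_m}{m}\ge\frac{M\ell_m m^3}{4}.$$
It follows that $\varepsilon_m\le8/m$ and $C_m\le18Mm\ell_m+3Mm\ell_m$. Also $L_{n+1}\le16Mn^2\ell_n$. Thus $\mathrm{Reg}(T)\le37Mn^2\ell_n$. Substituting $n^3\le4T/(M\ell_n)$ gives
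$$\mathrm{Reg}(T)\le37\cdot4^{2/3}(M\ell_n)^{1/3}T^{2/3},$$
and the result follows because $n\le T$. ∎

Suppose the outsiders draw their joint action independently in each round from a fixed distribution. Averaging over it gives a noisy game among the learners, again with positive externalities. Part (b) then holds with pacts evaluated against that distribution. In particular, a lone learner asymptotically earns its best-response value.

### 5.3 Self-Play

Theorem 5.1 concerns average rewards. In self-play we can also describe the joint actions themselves.

**Theorem 5.2** *In self-play in a game with positive externalities, the fraction of the first $T$ rounds in which the joint action lies in the core tends to one. This holds surely in case (a) of Theorem 5.1, and with probability at least $1-\delta$ in case (b).*

**Proof.** Assume there is no false alarm. Claims are nonincreasing, and Lemma 5.2 applied to single agents shows that they are nonnegative. So they converge to a vector $\boldsymbol\beta^*$, which is unblocked by the same lemma.

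If $\mathbf u$ is outside the core, some pact blocks its reward vector, and some member of that pact has $\beta_i^*\ge v_i>R_i(\mathbf u)$. There are finitely many joint actions, and $\alpha_{i,n}\to\beta_i^*$. Hence there is $\kappa>0$ such that, for all large $n$, every $\mathbf u$ outside the core has an agent $i$ with
$$\alpha_{i,n}-R_i(\mathbf u)\ge\kappa. \tag{4}$$

The sum of $L_n/t_n$ over the epochs in which a given agent fails is at most $1$. By Kronecker's lemma, epochs in which anyone fails occupy a vanishing fraction of the first $t_n$ rounds.

Almost surely, for all large $n$, the sum of $r_i(t)-R_i(\mathbf u(t))$ has absolute value at most $L_n^{2/3}$ for every $i$ and every interval within epoch $n$. Indeed, the Azuma–Hoeffding inequality bounds the probability of a violation by $2NL_n^2\exp(-2L_n^{1/3})$, which is summable.

Now take a late epoch in which nobody fails, and cut it after every round containing an overflow. This gives at most $NM+1$ pieces, each with a constant joint action. On each piece, $\sum(\alpha_{i,n}-r_i(t))\le B_n+1$ for every $i$. By (4), a piece outside the core has length at most
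$$(B_n+1+L_n^{2/3})/\kappa=o(L_n).$$
This proves the statement along the times $t_n$, which suffices because $t_{n+1}/t_n\to1$. ∎

**Corollary 5.1** *In the MASD with exact rewards, let all agents use the exact schedule after rescaling rewards to $[0,1]$ from a common interval of width $\Gamma$ that contains them. (Width $2/(1-k)$ suffices.) For every $N$, each agent's average reward in the units of (1) is at least $1-8\Gamma\sqrt{M/T}$.*

**Proof.** The algorithm is deterministic and the game is symmetric. By induction, all agents have the same history, and hence the same total reward. Apply Theorem 5.1(a) to the pact in which everyone contributes $M$, which pays each agent $1$. ∎

## 6. Limits on Convergence Time

### 6.1 The Rates Are Optimal

Here an *algorithm* assigns each learner a rule mapping its own past actions and rewards to a distribution over actions, which it samples privately. The rules may differ between learners and may depend on $M$ and $T$.

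The difficulty is that a learner who has been turned down must keep checking whether its partner has become willing. Frequent checks hurt the learner, and rare checks hurt the partner.

**Theorem 6.1** *There are absolute constants $c,C>0$ with the following property. For all $M\ge1$, all $T\ge CM$ and every algorithm, there are a game with positive externalities, having two learners and two outsiders, and strategies for the outsiders such that $P[\mathrm{Reg}(T)>\rho]\ge\frac14$. Here (a) $\rho=c\sqrt{MT}$ with exact rewards, and (b) $\rho=cM^{1/3}T^{2/3}$ with noisy rewards.*

**Proof.** Put $\Delta=400\rho/T$ and $K=\lceil8\Delta T\rceil$. Let $h=\frac12$ in case (a) and $h=\Delta$ in case (b). We choose $c$ small below. Given $c$, take $C$ so large that $\rho\ge1$, $\Delta\le\frac14$, $K+1\le T/4$ and, in case (b), $\rho^2\ge5T$. Note that $K\le3201\rho$.

*The games.* Agents 1 and 2 are learners. Agents 3 and 4 are outsiders with zero rewards. Call an agent *active* if its action is positive.

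- Agent 1 has mean reward $\frac12$ when inactive. When active, it has $\frac12+\Delta$ if it is *supported* and $\frac12-h$ if not.
- Agent 2, when active, gets $\frac12$ if agent 1 is active and $0$ if not. When inactive, it gets $\frac12+\Delta$ if its *outside option is open* and $0$ if not.

In game $G_0$, agent 1 is supported exactly when agent 2 is active, and the option is always open. In game $G_a$, for $1\le a\le M$, the option is open exactly when $u_3\ge1$, and agent 1 is supported exactly when
$$u_4\ge1\quad\text{or}\quad\big[\,u_2\ge1\text{ and }(u_3\ge1\text{ or }u_1=a)\,\big].$$
All these games have positive externalities, and $G_a$ agrees with $G_0$ when $(u_3,u_4)=(1,0)$.

In case (b), agent 1's rewards are Bernoulli. All other rewards are exact. Let $\mathcal A$ be the event that $W_1(T)$ is within $\rho$ of $\sum_{t\le T}R_1(\mathbf u(t))$. It is certain in case (a). In case (b), Chebyshev's inequality gives $P[\mathcal A]\ge1-T/(4\rho^2)\ge0.95$.

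*Step 1: agent 1 is rarely active in $G_0$.* Write $P_0$ for the law of play in $G_0$. If $P_0[\mathrm{Reg}(T)>\rho]\ge\frac14$, we are done. Otherwise $F=\mathcal A\cap\{\mathrm{Reg}(T)\le\rho\}$ has $P_0[F]\ge0.7$.

Let $X$ count the rounds in which agent 2 is active. Let $Y$ count the *rebuffs*, the rounds in which agent 1 is active and agent 2 is not. Inactivity guarantees $\frac12+\Delta$ to agent 2 and $\frac12$ to agent 1. So on $F$,
$$\Delta X\le\rho,\qquad hY-\Delta X\le2\rho.$$
Hence $hY\le3\rho$, and agent 1 is active in at most $X+Y\le4\rho/\Delta=T/100$ rounds.

Choose $m\ge T/(4K)$ disjoint windows of $K$ consecutive rounds among the last $\lfloor T/2\rfloor$ rounds. For a window $I$, let $E_I$ be the event that agent 1 is active at most $T/4$ times before $I$ and at most $K/2$ times in $I$. On $F$, this fails for at most $T/(50K)\le0.08m$ windows. The average of $P_0[F\cap E_I]$ over $I$ therefore exceeds $0.6$.

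*Step 2: a change can be hidden.* Define instance $(a,I)$, with law $P_{a,I}$, as follows. The game is $G_a$. Before $I$, the outsiders play $(1,0)$. From the start of $I$, agent 3 plays $0$, and agent 4 plays the actions of a simulated copy of agent 2. The copy inherits agent 2's history and is fed the rewards it would receive against agent 1 in $G_0$.

Consider the transcript, through the end of $I$, of agent 1's actions and rewards and the actions of its *recorded partner*. Under $P_0$, the recorded partner is agent 2. Under $P_{a,I}$, it is agent 2 before $I$ and the copy during $I$. The transcript determines $E_I$.

Given the transcript so far, the next pair of recorded actions has the same distribution under both laws. Given also these actions, so does agent 1's reward, except in a round of $I$ in which agent 1 plays $a$ and the recorded partner plays $0$. Call such a round *exceptional*.

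In case (a), transcripts without an exceptional round have equal probability under the two laws. On $F$ there are at most $6\rho$ rebuffs. The fraction of pairs $(a,I)$ with an exceptional round is then at most
$$\frac{6\rho}{Mm}\le\frac{24\rho K}{MT}=O(c^2).$$

In case (b), an exceptional round has conditional reward mean $\frac12-\Delta$ under $P_0$, and some $q\in[\frac12-\Delta,\frac12+\Delta]$ under $P_{a,I}$. The relative entropy between these Bernoulli laws is at most $4\Delta^2/(q(1-q))\le22\Delta^2$. Each round of $I$ is exceptional for at most one $a$. By the chain rule, the relative entropy of the transcript under $P_0$ with respect to $P_{a,I}$, averaged over $a$, is at most $22\Delta^2K/M=O(c^3)$. By Pinsker's and Jensen's inequalities, the average total variation distance is $O(c^{3/2})$.

The implied constants are absolute. So for small enough $c$, in either case some pair $(a,I)$ has $P_{a,I}[E_I]\ge\frac12$.

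*Step 3: both learners lose.* In $G_a$, the pact $(u_1,u_2)=(a,1)$ guarantees $v_1=\frac12+\Delta$ and $v_2=\frac12$. Consider the event $E_I\cap\mathcal A$, which has probability at least $0.45$ in this instance.

Agent 1's mean reward never exceeds $v_1$, and it is $v_1-\Delta$ in at least $T/4$ rounds before $I$. So
$$Tv_1-W_1(T)\ge\Delta T/4-\rho>\rho.$$
Agent 2 never gets more than $v_2+\Delta$, and it gets $0$ in at least $K/2$ rounds of $I$. So
$$Tv_2-W_2(T)\ge K/4-\Delta T\ge\Delta T>\rho.\qquad∎$$

### 6.2 Actions Must Be Totally Ordered

Positive externalities and coalition regret make sense when each agent's actions form a finite partially ordered set $\mathcal P$. Theorem 5.1 covers every totally ordered $\mathcal P$. For every other $\mathcal P$, learning takes exponential time. This is so even for a *central controller*, which chooses all actions and sees all rewards but does not know the game.

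**Theorem 6.2** *Suppose $\mathcal P$ has two incomparable elements. For all $N$ and $T$ and every central controller, there is a game on $\mathcal P^N$ with positive externalities, exact rewards and no outsiders in which $\mathrm{Reg}(T)\ge T/6$ with probability at least $1-T2^{-N/4}$.*

**Proof.** Let $a,b$ be incomparable, and let $Q=\{x:x>a\text{ or }x>b\}$. This set is upward closed and contains neither $a$ nor $b$. Call $\mathbf u$ *crowded* if at least $3N/4$ of its coordinates lie in $Q$.

Draw $\mathbf w$ uniformly from $\{a,b\}^N$. Let $g(\mathbf u)=1$ if $\mathbf u$ is crowded or $\mathbf u\ge\mathbf w$, and let $g(\mathbf u)=0$ otherwise. Put $R_i(\mathbf u)=(1+g(\mathbf u))/2$ if $u_i\in\{a,b\}$, and $R_i(\mathbf u)=0$ otherwise. Since $g$ is nondecreasing, externalities are positive.

A fixed uncrowded $\mathbf u$ satisfies $\mathbf u\ge\mathbf w$ with probability at most $2^{-N/4}$, because each coordinate outside $Q$ must equal that of $\mathbf w$. Until such a joint action is played, the controller's run coincides with its run in the game where $g$ just indicates crowding. That run is independent of $\mathbf w$. By a union bound and averaging, there is a fixed $\mathbf w$ for which no such action is played in $T$ rounds with probability at least $1-T2^{-N/4}$.

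On this event, let $f$ be the fraction of crowded rounds. The population's average reward is at most $f/4+(1-f)/2=\frac12-\frac f4$. Each agent alone can guarantee $\frac12$, so $\mathrm{Reg}(T)\ge fT/4$. Also, every agent averages at most $(1+f)/2$, while $\mathbf w$ pays everyone $1$. So $\mathrm{Reg}(T)\ge(1-f)T/2$. One of these two bounds is at least $T/6$. ∎

### 6.3 The Nash Bargaining Solution Is Exponentially Harder

In the MASD, full cooperation is the Nash bargaining solution, so Corollary 5.1 reaches it. In the larger class, no fast algorithm comes close. When fallback rewards are zero, that solution maximizes the geometric mean of the rewards.

**Theorem 6.3** *Let $M=1$ and $0<\theta<\frac12$, with $\theta N$ a positive integer. For every $T$ and every central controller, there is a game with positive externalities, exact rewards and $R_i(\mathbf 0)=0$ for all $i$ such that:*

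- *some joint action has geometric mean reward above $\frac23$;*
- *with probability at least $1-Te^{-\theta^2N}$, the agents' average rewards over $T$ rounds have arithmetic and geometric mean at most $2\theta$.*

**Proof.** Draw a set $J$ of $\theta N$ agents uniformly. Let $g(\mathbf u)=1$ if all of $J$ contribute or at least $(1-\theta)N$ agents contribute, and let $g(\mathbf u)=0$ otherwise. Contributors receive $\theta g(\mathbf u)$, and the others receive $g(\mathbf u)$. When exactly $J$ contributes, the geometric mean is $\theta^\theta\ge e^{-1/e}>\frac23$.

A fixed set of fewer than $(1-\theta)N$ agents contains $J$ with probability at most $(1-\theta)^{\theta N}\le e^{-\theta^2N}$. As in the previous proof, there is a fixed $J$ for which, with the stated probability, the controller never chooses such a set of contributors containing $J$.

In every round, either all rewards are then zero or at most $\theta N$ agents abstain. So the arithmetic mean reward is at most $2\theta$ in every round. The same bound holds for the arithmetic mean of the time averages, and hence for their geometric mean. ∎

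## 7. Discussion

With ordered contributions and positive externalities, the two criteria of Stimpson and Goodrich can be met together, and for all subgroups of learners at once. With exact rewards, $64M/\eta^2$ rounds give accuracy $\eta$ in a population of any size. In the same class of games, approximately maximizing total reward or the Nash product can take exponentially many rounds. This gives a precise sense in which satisficing is easier than optimizing.

The guarantee has limits. Pacts are pure joint actions, and a pact blocks only if every member gains. A core outcome need not be equitable or have high total reward. The algorithm is also not an equilibrium of the repeated game: as in Section 4.3, learners who profit from cooperating will do so even though an outsider rides free.

Two questions remain open. Theorem 6.1 uses outsiders, so faster rates that are uniform in $N$ may be possible in pure self-play. Our learners also restart on a common schedule, and we do not know how much synchronization is needed.
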